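\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fh}{\mathbb{F}}
\newcommand{\obs}{\mathfrak{a}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\Per}{\mathcal{P}}
\newcommand{\Ring}{\mathcal{R}}
\newcommand{\vide}{\varnothing}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mass}{mass}

\begin{document}

\title{On the Maximality of the Conserved Quantities of Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belief Propagation and Peltre's transport equation $\dot u=\partial\Phi(u)$ conserve the homology class of the potentials. We ask whether they conserve anything else. When the regions form two layers, as they do for a graph, every analytic conserved quantity on almost every class is constant. If moreover the nerve is connected and leafless and the lower regions have equally many states, almost every trajectory of Belief Propagation is Zariski dense in its class exactly when the nerve has at least two loops. With three layers, both dynamics may have additional analytic conserved quantities. On an explicit junction tree with four layers, the transport equation has one for every hamiltonian, and almost none of its trajectories converge.
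\end{abstract}

\section*{Introduction}

Message-passing algorithms trade one intractable sum for a dynamical system of large dimension. One of the first things to know about such a system is which quantities stay constant in time, since they delimit the states that a trajectory may reach.

This note is about the conservation law that Peltre \cite{Pel19} derives from a homological description of Belief Propagation (BP). Given a family $X$ of regions closed under intersection, he writes BP as an Euler scheme for a transport equation on local potentials $(u_\alpha)$, and observes that the total energy:
\[ H_\Omega=\sum_{\alpha\in X}u_\alpha \]
does not vary. Its level sets are the homology classes of a boundary operator $\partial$, and he describes this set of conserved quantities as maximal. That is true of linear quantities, as we check in proposition \ref{linear}, but homology gives no information on the others. We show how far the statement extends.

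The invariance of $H_\Omega$ goes back, for graphs, to the reparametrisation view of Wainwright, Jaakkola and Willsky \cite{WJW03}, and it organises Peltre's later work \cite{Pel21,Pel23}. Much is known about equilibria, including their relation to the Bethe free energy \cite{YFW05}, their stability \cite{Hes02,WF11} and their generic number for binary variables \cite{Wat26}. Trajectories are understood on a single loop \cite{Wei00} and at weak coupling \cite{MK07}. We know of no earlier study of non-linear conserved quantities.

Let us call number of layers of $X$ the greatest length of a chain of non-empty regions. Ordinary loopy BP has two layers, and we then prove two non-integrability theorems, in the manner of those of Poincaré \cite{Poi92} and Bruns \cite{Bru87} for the three-body problem.

Theorem \ref{analytic} states that on almost every class, however strong the couplings, analytic conserved quantities are constant. Theorem \ref{algebraic} is our main result. It assumes that the inclusion graph of the non-empty regions is connected and that all lower regions have $s$ states. Writing $b$ for the number of independent loops of this graph, and $e$ for its number of edges once pendant trees are removed, the Zariski closure of almost every trajectory of BP has dimension:
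\[ 0 \quad\text{if } b=0,\qquad s-1\quad\text{if } b=1,\qquad e\,(s-1)\quad\text{if } b\geq2. \]
With at least two loops and no pendant tree, the conservation of energy therefore accounts for all algebraic relations satisfied by a generic trajectory. The proof perturbs the zero temperature Potts model, which does have further conserved quantities, and shows that none of them survives at first order.

The restriction to two layers is sharp. Theorem \ref{three} gives systems with three layers and additional analytic conserved quantities, on every class for BP and at weak coupling for the transport equation. Theorem \ref{junction} gives a junction tree with four layers on which the transport equation has an undamped oscillation for every hamiltonian. Failures of convergence on hypergraphs were observed in \cite{Pel21} for large time steps, whereas this one occurs in continuous time, on a system whose Bethe approximation is exact.\footnote{These examples use the dynamics of \cite{Pel19}, where a message runs along every strict inclusion. With two layers it is the usual parallel sum-product algorithm.}

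Section 1 gathers the structures we need and section 2 proves the theorems. We make no claim about conserved quantities that are merely continuous.

\section{Differential and Algebraic Structures}

\subsection{Transport of Potentials}

\subsubsection{Fields.}

Let $\Omega$ be a finite set of variables, each with a finite set $E_i$ of at least two states. A system is a family $X$ of subsets of $\Omega$, called regions, which contains $\vide$ and is closed under intersection. We write $\alpha>\beta$ for strict inclusion of regions, $E_\alpha=\prod_{i\in\alpha}E_i$ and $\obs_\alpha=\R^{E_\alpha}$, viewing $\obs_\beta$ as a subspace of $\obs_\alpha$. Potentials and fluxes are the elements of:
\[ \obs_0(X)=\bigoplus_\alpha\obs_\alpha \qquad\text{and}\qquad \obs_1(X)=\bigoplus_{\alpha>\beta}\obs_\beta. \]
Potentials with constant components form the space $\R_0(X)$ of scalar fields. The boundary of a flux and the zeta transform of a potential are:
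\[ (\partial\ph)_\beta=\sum_{\alpha>\beta}\ph_{\alpha\beta}-\sum_{\gamma<\beta}\ph_{\beta\gamma},
\qquad (\zeta u)_\alpha=\sum_{\beta\leq\alpha}u_\beta. \]
The map $\zeta$ is unitriangular, hence invertible.

\subsubsection{Dynamics.}

Let $\Sigma^{\beta\alpha}$ sum over the variables of $\alpha\setminus\beta$, and put $\Fh^{\beta\alpha}(U_\alpha)=-\ln\Sigma^{\beta\alpha}(\mathrm e^{-U_\alpha})$. The transport equation is $\dot u=\Xi(u)$, where:
\[ \Xi=\partial\Phi,\qquad \Phi_{\alpha\beta}(u)=\Fh^{\beta\alpha}(U_\alpha)-U_\beta,\qquad U=\zeta u. \]
The vector field $\Xi$ is analytic and globally Lipschitz. Its Euler scheme of step $\tau$ is $T_\tau=1+\tau\Xi$, and BP is the map $T=T_1$.

For a scalar field $\lambda$ we have $\Xi(u+\lambda)=\Xi(u)+M_X\lambda$, with:
\begin{equation}\label{scalar}
(M_X\lambda)_\beta=\sum_{\alpha>\beta}(L_\alpha-L_\beta)-\sum_{\gamma<\beta}(L_\beta-L_\gamma),\qquad L=\zeta\lambda.
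\end{equation}
All these dynamics thus descend to $\U(X)=\obs_0(X)/\R_0(X)$, where we shall study them. This space is identified with that of positive normalised beliefs by $q_\alpha\propto\mathrm e^{-U_\alpha}$, and $T$ is a rational map of the beliefs.

\subsubsection{Classes.}

We call class an affine subspace $h+\partial\obs_1(X)$ of $\U(X)$. By theorem 2 and corollary 1 of \cite{Pel19}, a potential is a boundary if and only if the sum of its components vanishes. Classes are therefore the level sets of the total energy modulo constants.

A conserved quantity is a function which is constant along trajectories. We call it \emph{hidden} on a class when it is not constant there. The words ``almost every'' refer to Lebesgue measure, on $\U(X)$ or on the vector space of classes.

\begin{prop}\label{linear}
On any system, a linear conserved quantity of the transport equation or of $T_\tau$, $\tau\neq0$, is constant on every class.
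\end{prop}

\begin{proof}
Write it as $\ell(u)=\sum_\alpha\E[V_\alpha u_\alpha]$ with uniform expectations, and put $D_{\alpha\beta}=V_\beta-\E[V_\alpha\,|\,x_\beta]$. Then $\ell(\partial\ph)=\sum\E[D_{\alpha\beta}\,\ph_{\alpha\beta}]$. The derivative of $\Phi$ at $0$ in the direction $\zeta^{-1}V$ is $-D$. Differentiating $\ell\circ\Xi=0$ gives $\sum\E[D_{\alpha\beta}^2]=0$, so $\ell$ vanishes on boundaries.
\end{proof}

\subsection{Two Layers}

\subsubsection{Nerve.}

Suppose that $X$ has at most two layers. We call nerve the bipartite graph whose vertices are the non-empty regions, with an edge between an upper region $\alpha$ and a lower region $\beta$ whenever $\alpha>\beta$. Lower regions are pairwise disjoint, since $X$ is closed under intersection. When $X$ consists of $\vide$ and the vertices and edges of a graph, the nerve is the barycentric subdivision of that graph.

The core of a connected nerve is what remains after repeatedly deleting leaves, and is empty for a tree.

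\subsubsection{Messages.}

Fix $h\in\obs_0(X)$ and write $u=h+\partial\ph$. Modulo scalars, $u$ only depends on the fluxes $\ph_{\alpha\beta}\in\obs_\beta/\R$ along the edges of the nerve. Conversely $u_\alpha=h_\alpha-\sum_\beta\ph_{\alpha\beta}$ determines these fluxes, the lower regions being disjoint. They are thus affine coordinates on the class of $h$, in which:
\begin{equation}\label{messages}
\dot\ph=F(\ph)-\ph,\qquad
F_{\alpha\beta}(\ph)=\Fh^{\beta\alpha}\bigg(h_\alpha+\sum_{\substack{\beta'<\alpha\\ \beta'\neq\beta,\vide}}\Big(h_{\beta'}+\sum_{\substack{\alpha'>\beta'\\ \alpha'\neq\alpha}}\ph_{\alpha'\beta'}\Big)\bigg).
\end{equation}
In terms of factors $f=\mathrm e^{-h}$ and messages $m=\mathrm e^{-\ph}$, with the same ranges of indices, BP reads:
\begin{equation}\label{sumproduct}
T_f(m)_{\alpha\beta}=\Sigma^{\beta\alpha}\bigg(f_\alpha\prod_{\beta'}\Big(f_{\beta'}\prod_{\alpha'}m_{\alpha'\beta'}\Big)\bigg).
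\end{equation}
Each message is a point of a projective space. Beliefs and messages are Laurent monomials in one another, so the dimension of a Zariski closure may be computed in either set of coordinates.

\subsection{Monomial Dynamics}

In this subsection $G$ is a finite connected simple graph of minimal degree at least two, which is not a cycle.

\subsubsection{Threads.}

A vertex $v$ of degree $d_v\geq3$ is called a branch vertex. The edges of $G$ are partitioned into threads, which are paths, possibly closed, that join branch vertices through vertices of degree two.

An arc $a$ is an oriented edge and $\bar a$ is its reverse. We write $a'\prec a$ when $a'$ ends where $a$ starts and $a'\neq\bar a$. An arc is \emph{initial} if it starts at a branch vertex, so that each thread has two initial arcs. An arc $a$ ending at a vertex of degree two has a unique successor $a^+$.

Fix $s\geq2$ and attach a point $x_a\in\PP^{s-1}(\C)$ to each arc. We shall consider the rational map:
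\[ g_0(x)_a(i)=\prod_{a'\prec a}x_{a'}(i),\qquad 1\leq i\leq s. \]
It is the sum-product algorithm for equality constraints on the edges of $G$.

\subsubsection{Characters.}

Let $R\subset\Z^s$ be the lattice of vectors with zero sum, whose roots are the vectors $\mathbf e_j-\mathbf e_i$ for $i\neq j$. The Laurent monomials $x^\chi$ are indexed by the lattice $\Lat$ of families $\chi=(\chi_a)$ in $R$. We have $x^\chi\circ g_0=x^{A\chi}$, where $A$ is the non-backtracking operator:
\[ (A\chi)_a=S_v(\chi)-\chi_{\bar a}\quad\text{if $a$ ends at $v$},\qquad
S_v(\chi)=\sum_{a\text{ starts at }v}\chi_a. \]
Put $\mass(\chi)=\sum_a\chi_a\in R$. Summing over the arcs that end at each vertex gives, for the Euclidean norm:
\begin{align}
\|A\chi\|^2&=\|\chi\|^2+\sum_v(d_v-2)\,\|S_v(\chi)\|^2,\label{norm}\\
\mass(A\chi)&=\mass(\chi)+\sum_v(d_v-2)\,S_v(\chi).\label{mass}
\end{align}
In particular $A$ is injective and $g_0$ is dominant.\footnote{The bound $|\nu|\geq1$ on the eigenvalues of $A$ is due to Kotani and Sunada \cite{KS00}, and the eigenvectors with $|\nu|=1$ are studied by Torres \cite{Tor20}.}

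Denote by $\Per\subset\Lat$ the subgroup of periodic points of $A$. It is the kernel of $A^n-1$ for some $n\geq1$, so $A\Per=\Per$ and $\Lat/\Per$ is a free abelian group.

\begin{lemma}\label{periodic}
The mass vanishes on $\Per$. The map induced by $A$ on $\Lat/\Per$ is injective and has no periodic point other than $0$.
\end{lemma}

\begin{proof}
By \eqref{norm}, $S_v$ vanishes on $\Per$ for every branch vertex $v$. By \eqref{mass}, the mass is then constant along the orbit of any $\chi\in\Per$. The sum $w$ of this orbit is fixed by $A$. This means $w_a=w_{a^+}$ when $a$ ends at a vertex of degree two, and $w_a=-w_{\bar a}$ when $a$ ends at a branch vertex. So $w$ takes opposite constant values on the two orientations of each thread. Its mass is zero, and so is that of $\chi$.

Injectivity on the quotient follows from $A\Per=\Per$. Suppose $A^n\chi=\chi+\pi$ with $\pi\in\Per$. Replacing $n$ by a multiple, we may assume $A^n=1$ on $\Per$. Then $A^{nj}(\chi-j\pi)=\chi$, and \eqref{norm} gives $\|\chi-j\pi\|\leq\|\chi\|$ for all $j\geq0$. Hence $\pi=0$ and $\chi\in\Per$.
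\end{proof}

\subsubsection{Difference Equations.}

Let $\K\subset\C(x)$ be the field generated over $\C$ by the monomials $x^\chi$ with $\chi\in\Per$, and let $\Ring$ be the $\K$-algebra generated by all monomials. It is a ring of Laurent polynomials over $\K$, graded by $\Lat/\Per$, whose units are its non-zero homogeneous elements. By lemma \ref{periodic} each degree has a well defined mass. The support of an element of $\Ring$ is the set of degrees occurring in it.

We call \emph{elementary} the degree of a monomial $x_a(j)/x_a(i)$ with $a$ initial and $i\neq j$. Its mass is the root $\mathbf e_j-\mathbf e_i$.

\begin{lemma}\label{difference}
Let $W\in\C(x)$ be such that $\Theta=W-W\circ g_0$ belongs to $\Ring$ and has only elementary degrees. Then $W\in\K$ and $\Theta=0$.
\end{lemma}

\begin{proof}
Write $W=P/Q$ with $P,Q$ coprime in $\Ring$. Composition with $g_0$ is an automorphism of $\K$ and maps $\Ring$ isomorphically onto the subring with degrees in $A(\Lat/\Per)$. The ring $\Ring$ is a free module over this subring. Hence $P\circ g_0$ is not a zero divisor modulo $Q\circ g_0$, and these two elements are still coprime in $\Ring$.

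As $W-W\circ g_0\in\Ring$, the denominators $Q$ and $Q\circ g_0$ differ by a unit. The support $S$ of $Q$ is thus a translate of $AS$, so $A$ permutes the finite set $S-S$. By lemma \ref{periodic} this set is $\{0\}$. Therefore $Q$ is a unit and $W\in\Ring$.

Suppose that the support of $W$ contains a non-zero degree. By lemma \ref{periodic} again, it contains a string $\chi,A\chi,\dots,A^{n-1}\chi$, with $n\geq1$, which cannot be extended at either end. Both $\chi$ and $A^n\chi$ then occur in $\Theta$, and are elementary.

Now let $\chi$ be represented by a root $\rho$ on the initial arc $a$. The mass of $A^n\chi$ is $N\rho$, where $N$ counts the paths $a_n\prec\dots\prec a_1\prec a$. Since $a$ starts at a branch vertex and $G$ has no leaf, $N\geq2$. So $N\rho$ is not a root, a contradiction.

It follows that $W$ and $\Theta$ lie in $\K$. The degree $0$ is not elementary, hence $\Theta=0$.
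\end{proof}

We shall pass from invariants to trajectories through the classical criterion of Casorati.\footnote{For the general relation between invariant fibrations and Zariski closures of orbits, see Amerik and Campana \cite{AC08}.}

\begin{lemma}\label{casorati}
Let $\theta$ be an endomorphism of a field, with fixed field $C$. If $\phi_1,\dots,\phi_N$ are linearly independent over $C$, the matrix $(\theta^t\phi_j)$, where $0\leq t<N$, is invertible.
\end{lemma}

\begin{proof}
Otherwise some row is a combination of the previous ones. These span a proper subspace $V$, which contains $(\phi_j)$ and is mapped into itself by $\theta$. Applying $\theta$ to the reduced echelon basis of $V$ gives vectors of $V$ with the same entries in the pivot columns, hence the same vectors. So $V$ is defined over $C$, and is annihilated by a non-zero linear form with coefficients in $C$.
\end{proof}

\subsection{Cones}

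\subsubsection{Slices.}

Given a system $Y$ and a new binary variable $o$, the cone $CY$ is the system formed by $\vide$ and the regions $\alpha\cup\{o\}$ for $\alpha\in Y$. It has one more layer than $Y$.

Fixing $x_o$ turns a potential $u$ on $CY$ into two slices $u^0,u^1\in\obs_0(Y)$. Write $u^x=y^x+\lambda^x$, where $\lambda^x$ is scalar and the components of $y^x$ have zero mean. The image of $u$ in $\U(CY)$ is described by:
\[ y=(y^0,y^1)\in\U(Y)^2\qquad\text{and}\qquad\lambda=\lambda^1-\lambda^0\in\R_0(Y). \]
Its class is specified by the classes of $y^0$ and $y^1$ together with the number $\sum_\alpha\lambda_\alpha$.

Fluxes towards the empty region of $CY$ only contribute scalars, and the other fluxes never sum over $x_o$. The transport equation of $CY$ therefore takes the triangular form:
\begin{equation}\label{cone}
\dot y^0=\Xi_Y(y^0),\qquad \dot y^1=\Xi_Y(y^1),\qquad \dot\lambda=M_Y\lambda+r(y),
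\end{equation}
where the first two equations hold in $\U(Y)$ and $r$ is analytic. On a class, $\lambda_\vide$ is determined by the other components, and it does not appear in \eqref{scalar}. We accordingly view $M_Y$ as a square matrix indexed by the non-empty regions of $Y$.

\subsubsection{Oscillations.}

A matrix is Hurwitz when its eigenvalues have negative real parts. We call a class \emph{stable} when the transport equation has an equilibrium which attracts the whole class, with Hurwitz linearisation along the class.

\begin{lemma}\label{oscillator}
Let $O\subset\U(Y)$ be an open union of stable classes, and let $O'\subset\U(CY)$ be the set of potentials with both slices in $O$.
\begin{itemize}
\item[(i)] If $M_Y$ is Hurwitz, every class in $O'$ is stable.
\item[(ii)] If $M_Y$ has a purely imaginary eigenvalue $\sigma\neq0$, there is a real-analytic function $Z:O'\to\C$, unbounded on each class, with $\dot Z=\sigma Z$. The conserved quantity $|Z|^2$ is then hidden on every class in $O'$.
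\end{itemize}
\end{lemma}

\begin{proof}
The limit $y_\infty$ of the trajectory $y_t$ depends analytically on the classes of $y^0$ and $y^1$, by the implicit function theorem. Moreover, every real $y\in O^2$ has a complex neighbourhood on which $y_t$ and $y_\infty$ are holomorphic and:
\[ |y_t-y_\infty|\leq c\,\mathrm e^{-c't}\qquad\text{for all } t\geq0, \]
with $c,c'>0$. Near an equilibrium this follows from a Hermitian Lyapunov function for the linearisation. In general, a small complex neighbourhood of $y$ is carried near the equilibrium in finite time.

In case (i), $\lambda$ solves a Hurwitz linear equation with convergent forcing, and the linearisation of \eqref{cone} is block triangular. The class is thus stable.

In case (ii), take a non-zero complex linear form $\ell$ with $\ell M_Y=\sigma\ell$, and set:
\[ Z=\ell(\lambda)+\frac{\ell(r(y_\infty))}{\sigma}+\int_0^\infty\mathrm e^{-\sigma t}\,\ell\big(r(y_t)-r(y_\infty)\big)\,dt. \]
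The integral converges uniformly on the above neighbourhoods, so $Z$ is analytic. The derivative of the integral along the flow is $\sigma$ times the integral, minus $\ell(r(y)-r(y_\infty))$. With \eqref{cone} this gives $\dot Z=\sigma Z$. Finally $Z$ is a non-constant affine function of $\lambda$ for fixed $y$.
\end{proof}

\section{Conserved Quantities}

\subsection{Analytic Maximality}

Our first theorem uses Poincaré's remark that an analytic conserved quantity forces a resonance at every equilibrium. All the equilibria of all classes form one connected manifold, so resonances may be ruled out from infinite temperature.

\begin{thm}\label{analytic}
Let $X$ have at most two layers. Consider either the transport equation or $T_\tau$ for a fixed $\tau\in(0,1]$. On almost every class, every real-analytic conserved quantity is constant. In particular, every real-analytic conserved quantity on $\U(X)$ is a function of the total energy.
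\end{thm}

\begin{proof}
In \eqref{messages}, the oscillation of $F_{\alpha\beta}(\ph)$ is at most that of $h_\alpha$. By Brouwer's theorem, $F$ has a fixed point $\ph^*$ in every class. Its beliefs $p$ lie in the convex manifold $\Gamma$ of positive beliefs such that $p_\beta=\Sigma^{\beta\alpha}p_\alpha$ for all $\alpha>\beta$. The Jacobian of $F$ at $\ph^*$ only depends on $p$, as in \cite{WF11}:
\[ \big(J(p)\,\xi\big)_{\alpha\beta}=\sum_{\beta'\neq\beta}\ \sum_{\alpha'\neq\alpha}\E_{p_\alpha}\big[\xi_{\alpha'\beta'}\,\big|\,x_\beta\big]\mod\R. \]
It is analytic on $\Gamma$ and vanishes at the uniform beliefs.

For $n\geq1$, let $D_n(p)$ act on homogeneous polynomials $P(\xi)$ of degree $n$ by:
\[ P\mapsto dP_\xi\big(J(p)\xi-\xi\big)\qquad\text{or}\qquad P\mapsto P\big(\xi+\tau(J(p)\xi-\xi)\big)-P(\xi), \]
according to the dynamics. At the uniform beliefs, $D_n$ is multiplication by $-n$ or by $(1-\tau)^n-1$. The analytic functions $\det D_n$ are thus not identically zero, and the union $\mathcal N\subset\Gamma$ of their zero sets is negligible.

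Consider the smooth map:
\[ (p,\ph)\mapsto\zeta^{-1}(-\ln p)-\partial\ph\ \in\ \U(X), \]
where $\ph$ ranges over the fluxes along the nerve, modulo constants. Its source and target have the same dimension, because the marginal constraints on disjoint lower regions are independent. The image of the set $\{p\in\mathcal N\}$ is therefore negligible. It is the union of all classes with a fixed point in $\mathcal N$.

On any other class, let $I$ be a non-constant analytic conserved quantity. The first non-zero homogeneous term of $I-I(\ph^*)$ at $\ph^*$ lies in the kernel of some $D_n(p)$, which is impossible. The last assertion follows by continuity.
\end{proof}

This argument does not apply to rational functions, which may be indeterminate at the equilibria. That does happen on a single loop.

\subsection{Algebraic Maximality}

\subsubsection{Potts Models.}

Let $G$ be as in subsection 1.3, and let $K$ be the $s\times s$ matrix with zeros on the diagonal and ones elsewhere. Give the threads distinct positive weights $\kappa$ and mark one edge in each. Put $\psi_a=1+\eps\kappa K$ on both arcs of the marked edge in a thread of weight $\kappa$, and $\psi_a=1$ on unmarked arcs. The sum-product algorithm of this Potts model is:
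\[ g_\eps(x)_a=\psi_a\cdot g_0(x)_a. \]
The map $g_0$ has non-constant invariants. For instance, $A$ fixes the family equal to a root $\rho$ along an oriented cycle, to $-\rho$ along the reverse cycle and to zero elsewhere. We show by Poincaré's perturbation method that none of them persists.

\begin{prop}\label{potts}
Every $I\in\C(\eps,x)$ such that $I(\eps,g_\eps(x))=I(\eps,x)$ belongs to $\C(\eps)$. The same holds with $g_\eps^2$ in place of $g_\eps$.
\end{prop}

\begin{proof}
In each oriented thread, multiply the points $x_a$ that strictly precede the marked arc by the matrix of that arc. This change of coordinates moves the matrix to the initial arc. We may thus assume that $\psi_a=1+\eps\kappa_aK$ on initial arcs and $\psi_a=1$ elsewhere, where $\kappa_a$ is the weight of the thread of $a$.

Suppose that $I$ depends on $x$, and expand it as a Laurent series in $\eps$. Subtract the terms preceding the first non-constant coefficient and divide by a power of $\eps$. We obtain an invariant $I_0+\eps I_1+\cdots$ with $I_0\in\C(x)$ non-constant. For $i\neq j$, introduce the vector fields:
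\[ \xi_a^{ij}=x_a(j)\,\frac{\partial}{\partial x_a(i)},\qquad \xi^{ij}=\sum_{a\text{ initial}}\kappa_a\,\xi_a^{ij}, \]
and let $\Theta=\sum_{i\neq j}\xi^{ij}I_0$. As $g_0$ is dominant, we may expand the invariance equation. Its first two orders are:
\[ I_0\circ g_0=I_0,\qquad (I_1+\Theta)\circ g_0=I_1. \]

By lemma \ref{difference}, the first equation gives $I_0\in\K$. The derivations $x_a(i)\,\partial/\partial x_a(i)$ preserve $\K$, so $\xi_a^{ij}I_0$ belongs to $\K\cdot x_a(j)/x_a(i)$. Thus $\Theta\in\Ring$ has only elementary degrees. Lemma \ref{difference}, applied to $W=I_1+\Theta$, now gives $\Theta=0$. Separating its terms by mass, we find:
\[ \xi^{ij}I_0=0\qquad\text{for all } i\neq j. \]

The function $I_0$ is then annihilated by the brackets of these fields. Fields on distinct arcs commute, and $[[\xi_a^{ij},\xi_a^{ji}],\xi_a^{ij}]=2\xi_a^{ij}$. Bracketing $\xi^{ij}$ repeatedly with $[\xi^{ij},\xi^{ji}]$ shows that:
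\[ \sum_{a\text{ initial}}\kappa_a^{2n+1}\,\xi_a^{ij}I_0=0\qquad\text{for all } n\geq0. \]
A Vandermonde determinant separates the threads. If $a,a'$ are the initial arcs of one thread, we get $(\xi_a^{ij}+\xi_{a'}^{ij})I_0=0$. These fields generate the diagonal action of $\mathfrak{sl}_s$ on $\PP^{s-1}\times\PP^{s-1}$, which has an open orbit. Hence $I_0$ does not depend on $x_a$ for any initial arc $a$.

When $a$ ends at a vertex of degree two, $x_a$ enters $g_0(x)$ only through $g_0(x)_{a^+}=x_a$. Since $I_0=I_0\circ g_0$ and $g_0$ is dominant, if $I_0$ does not depend on $x_a$ then it does not depend on $x_{a^+}$. Following the threads, $I_0$ is constant, a contradiction.

Finally let $I$ be invariant under $g_\eps^2$. The sum and product of $I$ and $I\circ g_\eps$ are invariant under $g_\eps$. So $I$ is algebraic over $\C(\eps)$, and does not depend on $x$.
\end{proof}

\subsubsection{Trajectories.}

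We may now count the algebraic relations satisfied by a generic sequence of beliefs.

\begin{thm}\label{algebraic}
Let $X$ have two layers and a connected nerve, and suppose that $|E_\beta|=s$ for every lower region $\beta$. Let $b$ be the first Betti number of the nerve and $e$ the number of edges of its core. For almost every initial field of beliefs $q$, the Zariski closure of $\{T^tq : t\geq0\}$ has dimension:
\[ 0 \quad\text{if } b=0,\qquad s-1\quad\text{if } b=1,\qquad e\,(s-1)\quad\text{if } b\geq2. \]
\end{thm}

\begin{proof}
The map $(h,\ph)\mapsto h+\partial\ph$ is a linear surjection, so it suffices to treat almost every positive pair $(f,m)$ of factors and initial messages. By \eqref{sumproduct}, messages influence one another along non-backtracking paths of the nerve. If $b=0$ they are eventually stationary, and the closure is finite.

Assume $b\geq1$. Outside the core, the messages directed towards it are stationary after some time $t_0$. The messages directed away from it influence neither these nor the core. After enlarging $t_0$, the whole field $T_f^{t+t_0}m$ is therefore, for $t\geq t_0$, a fixed rational function of the core messages at time $t$, defined at all positive points. So the dimension we seek is that of the closure of the core messages.

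\smallskip
\emph{At least two loops.} The core is a graph $G$ as in subsection 1.3. Given distinct Laurent monomials $\phi_1,\dots,\phi_N$ in the core messages, of degree zero in each message, form the determinant:
\begin{equation}\label{cas}
\mathcal C(f,m)=\det\big(\phi_j(T_f^tm)\big)_{0\leq t<N,\ 1\leq j\leq N}.
\end{equation}
It is a rational function of $(f,m)$, whose denominator is a product of coordinates of core messages of the iterates \eqref{sumproduct}. We claim that it is not zero.

Identify each $E_\beta$ with $\{1,\dots,s\}$. Set to $1$ all lower factors, and all factors and initial messages outside the core. For an upper region $\alpha$ of the core, take:
\[ f_\alpha(x_\alpha)=\sum_{i=1}^s\ \prod_{\beta<\alpha,\ \beta\in G}\psi_{\alpha\beta}(i,x_\beta), \]
with the symmetric matrices $\psi$ of the Potts model. On the core, $T_f$ is then the map $g_\eps^2$ restricted to the arcs going from upper to lower regions. The denominator of $\mathcal C$ does not vanish identically on this family, being a non-zero monomial at $\eps=0$. The $\phi_j$ are linearly independent over $\C(\eps)$, so proposition \ref{potts} and lemma \ref{casorati} prove the claim.

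There are countably many determinants \eqref{cas}, and for almost every positive $(f,m)$ none of them vanishes. No non-zero Laurent polynomial can then vanish along the trajectory of the core messages. It is dense in a space of dimension $e(s-1)$.

\smallskip
\emph{One loop.} Here we use the transfer matrices of Weiss \cite{Wei00}. Let $n$ be the number of upper regions on the loop. After time $t_0$, the map $T_f^n$ multiplies each core message $m_a$ by a fixed matrix $\Pi_a$, a product taken around the loop. These products differ by cyclic permutation and transposition, so they share their characteristic polynomial. By the Cayley--Hamilton theorem $\Pi_a^t=P_t(\Pi_a)$, where $P_t$ has degree less than $s$ and does not depend on $a$. From time $t_0$ on, the core trajectory thus lies in $n$ rational images of $\PP^{s-1}$, and the dimension is at most $s-1$.

Conversely, form \eqref{cas} with $T_f^n$ in place of $T_f$ and with monomials in a single core message. Specialise as above with all $\psi=1$, but leave one lower factor $f_\beta$ of the loop arbitrary. Then $T_f^n$ multiplies each core message by $f_\beta$, and $\mathcal C$ is a monomial times the Vandermonde determinant of the $\phi_j(f_\beta)$. It is not zero, so the chosen message almost always has a dense trajectory in $\PP^{s-1}$.
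\end{proof}

\begin{corollary}
Under the hypotheses of theorem \ref{algebraic}, suppose that the nerve has no leaf and that $b\geq2$. Then almost every trajectory of BP is Zariski dense in its class, and on almost every class every rational conserved quantity is constant. The same holds for $T_\tau$, for all $\tau$ outside a countable set.
\end{corollary}

\begin{proof}
The nerve is its own core, so density is given by the theorem. With $T_\tau$ in place of $T$, each determinant \eqref{cas} is real-analytic in $(\tau,h,\ph)$ and not identically zero at $\tau=1$. It can vanish identically in $(h,\ph)$ only for a discrete set of $\tau$, whence density for all other $\tau$.

By Fubini's theorem, almost every class has almost all its trajectories dense. Let $P/Q$ be conserved on such a class, wherever it is defined. Tails of dense trajectories are dense, so none of the analytic functions $Q\circ T_\tau^t$ is identically zero. Some dense trajectory therefore avoids the zeros of $Q$. Along it $P-cQ$ vanishes for a constant $c$, and so $P/Q=c$.
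\end{proof}

The hypothesis $b\geq2$ is needed. On a loop, suppose that the $\Pi_a$ are invertible with simple spectrum, and let $z_a(i)$ be the coordinate of $m_a$ along the eigenvector of $\Pi_a$ for the $i$-th eigenvalue. The ratios:
\[ \frac{z_a(i)\,z_{a'}(j)}{z_a(j)\,z_{a'}(i)} \]
are invariant under $T^n$. Their symmetric functions over $n$ consecutive steps provide hidden rational conserved quantities.

\subsection{Hidden Quantities}

All variables are now binary.

\subsubsection{Three Layers.}

Let $Y_0$ consist of $\vide$ and $n$ singletons. Its classes are points, and $M_{Y_0}=-1$. Let $Y_1$ be the cone $CY_0$ together with $k$ new singletons. By \eqref{scalar}, $M_{Y_1}$ acts by $-1$ on these singletons, while on the apex $o$ and the $n$ pairs $oj$ it reads:
\begin{equation}\label{star}
(M_{Y_1}\lambda)_o=-\lambda_o+\sum_j\lambda_{oj},\qquad (M_{Y_1}\lambda)_{oj}=-\lambda_o-2\lambda_{oj}.
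\end{equation}
Its eigenvalues are among $-1$, $-2$ and the roots of $\sigma^2+3\sigma+n+2$.

\begin{thm}\label{three}
Theorem \ref{analytic} fails with three layers, for both dynamics.
\begin{itemize}
\item[(i)] On the system $\{\vide,\{1\},\{1,2\},\{1,2,3\}\}$, BP has a rational conserved quantity, analytic on all positive beliefs, which is hidden on every class.
\item[(ii)] On the cone over the complete graph $K_5$, the transport equation has a hidden real-analytic conserved quantity on every class close enough to that of $0$.
\end{itemize}
\end{thm}

\begin{proof}
(i) This system is $CY_1$ with $n=1$ and $k=0$. As $1+M_{Y_0}=0$, equation \eqref{cone} shows that BP is stationary after one step on $Y_1$. On $CY_1$, from time one, it thus fixes $y$ and acts on $\lambda$ by an affine map with linear part $1+M_{Y_1}$. The characteristic polynomial of this matrix is $\nu^2+\nu+1$, so the affine map has order three and $T^4=T$.

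Let $\phi$ be the ratio of the two values of the belief on $\{1\}$, so that $\phi=\mathrm e^{\lambda_\vide}$. Then:
\[ I=\phi\circ T+\phi\circ T^2+\phi\circ T^3 \]
is rational, analytic and conserved. Its terms are positive, and the first is unbounded on every class because $1+M_{Y_1}$ is invertible.

(ii) Let $Y$ consist of the subsets of $\{1,\dots,5\}$ with at most two elements, and suppose $\|h_\alpha\|_\infty<\delta$ on each pair $\alpha=\{i,j\}$. Whatever the messages, the laws of $x_j$ given the two values of $x_i$ have ratio at least $\mathrm e^{-4\delta}$. Each component of $dF$ is a sum of three such conditional expectations. In the maximal oscillation norm, $F$ is therefore Lipschitz with constant $3(1-\mathrm e^{-4\delta})$. For small $\delta$ it is a contraction, as in \cite{MK07}, and the class of $h$ is stable by \eqref{messages} and Grönwall's inequality.

On scalar fields equal to $\lambda_1$ on vertices and $\lambda_2$ on pairs, \eqref{scalar} gives:
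\[ M_Y\begin{pmatrix}\lambda_1\\ \lambda_2\end{pmatrix}=\begin{pmatrix}3&4\\-4&-3\end{pmatrix}\begin{pmatrix}\lambda_1\\ \lambda_2\end{pmatrix}. \]
The eigenvalues are $\pm\mathrm i\sqrt7$, and lemma \ref{oscillator} applies.
\end{proof}

\subsubsection{A Junction Tree.}

A fourth layer removes both the loops and the smallness assumption. Let $X_*$ consist of $\vide$, $\{1\}$, $\{1,2\}$, $\{1,2,3\}$ and of:
\begin{itemize}
\item $25$ regions of the form $\{1,2,3,j\}$,
\item $112$ regions of the form $\{1,2,j\}$,
\item one region of the form $\{1,j\}$,
\end{itemize}
each with its own new variable $j$. Every non-empty region is an intersection of maximal ones and has a non-zero Möbius number, those of $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$ being $-1$, $-112$ and $-24$. The maximal regions form a junction tree, so the Bethe approximation is exact.

\begin{thm}\label{junction}
There is a real-analytic function $Z:\U(X_*)\to\C$, unbounded on every class, such that every solution of the transport equation satisfies:
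\[ Z(u_t)=\mathrm e^{14\,\mathrm it}\,Z(u_0). \]
For every hamiltonian, $|Z|^2$ is thus a hidden conserved quantity, and almost no trajectory in its class converges in $\U(X_*)$.
\end{thm}

\begin{proof}
Take $n=25$ and $k=112$, and let $Y_2$ be the cone $CY_1$ together with one new singleton. Then $X_*=CY_2$, the successive apexes being $3$, $2$ and $1$.

Adding a singleton on a new variable only adds a coordinate to $\U$, which is constant on classes and does not affect the others. The matrices $M_{Y_0}$ and $M_{Y_1}$ are Hurwitz by \eqref{star}. Two applications of lemma \ref{oscillator}(i) show that every class of $Y_2$ is stable.

Consider the scalar fields on $Y_2$ which take one value on each type of region $\{2\}$, $\{2,3\}$, $\{2,3,j\}$, $\{2,j\}$, and vanish on the new singleton. By \eqref{scalar}, $M_{Y_2}$ acts on them by:
\[ \begin{pmatrix}
-1&n+1&n&k\\
-1&-2&n&0\\
-1&-2&-3&0\\
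-1&0&0&-2
\end{pmatrix}. \]
With $N=n+3$, the characteristic polynomial of this matrix is:
\[ (\sigma+2)(\sigma^3+6\sigma^2+4N\sigma+N^2)+k\,(\sigma^2+5\sigma+2N). \]
For $N=28$ and $k=112$ it equals:
\[ \sigma^4+8\sigma^3+236\,\sigma^2+1568\,\sigma+7840=(\sigma^2+196)(\sigma^2+8\sigma+40). \]
So $14\,\mathrm i$ is an eigenvalue, and lemma \ref{oscillator}(ii) provides $Z$ on the whole of $\U(X_*)$. A convergent trajectory must lie in $\{Z=0\}$, which meets each class in a proper analytic subset.
\end{proof}

\end{document}
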